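\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dto}{\overset{\mathcal{D}}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Limit Laws for Infinitely Imbalanced Logistic Regression\\ with Unbounded Minority Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goldman and Zhang proved that the slope in logistic regression is asymptotically normal when the number $N$ of majority points grows and the minority points stay bounded. They conjectured that dropping the bound would add a term to the asymptotic variance. We disprove this and determine how far their theorem extends. We keep their assumptions on the majority law and allow $o(\sqrt N)$ nonrandom minority points, placed anywhere subject to having a fixed mean different from the majority mean. Every limit law of the root-$N$ error is then the image of a Gaussian vector under the proximal map of a convex function from an explicit class, described through infinitely divisible laws. Every function in the class occurs if the number of minority points may grow, however slowly. The limiting covariance is never the Goldman--Zhang covariance plus a nonzero positive semidefinite matrix. For a fixed number $n\ge3$ of minority points in dimension $d\ge2$, we find four sharp thresholds on their spread. A bias appears at a multiple of $\log N$, consistency is lost at about twice that distance, the limiting covariance can first change at order $N^{1/4}\sqrt{\log N}$, and non-normal limits first appear at order $\sqrt N$.
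\end{abstract}

\section{Introduction}

When logistic regression is used to detect a rare event, the fitted slope can be almost blind to the shape of the rare class. \citet{owen} showed that, as the majority class grows, the slope tends to a limit which sees the minority points only through their mean. \citet{gz} showed that the fluctuations about this limit have the same property. Both results keep the minority points in a bounded set. Rare cases are often extreme cases, so it matters how far apart they can be before these conclusions fail, and what takes their place. This paper answers both questions.

Consider $N$ majority points drawn from a law $F_0$ on $\R^d$, and $n$ minority points with mean $\bar x$. Let $\beta_N$ be the fitted slope. For $X\sim F_0$ put $Z=X-\bar x$ and $M(\beta)=\E e^{\beta\cdot Z}$. Owen's limit $\beta_*$ is the minimizer of $M$, and the theorem of Goldman and Zhang is
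\begin{equation}\label{eq:gz}
\sqrt N(\beta_N-\beta_*)\dto\Nor(0,\Sigma),\qquad \Sigma=H^{-1}VH^{-1},
\end{equation}
where
\begin{equation}
H=\E\big[e^{\beta_*\cdot Z}ZZ^T\big],\qquad V=\E\big[e^{2\beta_*\cdot Z}ZZ^T\big].
\end{equation}
In their Section 2 they assume that the minority points are bounded uniformly in $N$. They conjecture that the assumption can be dropped at the price of an extra term in the variance.

We drop it, keeping the minority points nonrandom and $\bar x$ fixed. We assume $\beta_*\neq0$ and $n=o(\sqrt N)$. Our main result is that the possible limit laws of $\sqrt N(\beta_N-\beta_*)$ are exactly the laws of
\begin{equation}\label{eq:T}
T_g(W):=\argmin_{h\in\R^d}\Big\{\tfrac12h^THh-W\cdot h+g(h)\Big\},\qquad W\sim\Nor(0,V),
\end{equation}
where $g$ ranges over a class $\G$ of convex functions with values in $(-\infty,\infty]$. The choice $g=0$ gives \eqref{eq:gz}. Two conditions define $\G$. First, $g$ is affine and nondecreasing in the direction $\beta_*$. Second, on the interior of its domain, $g$ is the cumulant generating function of an infinitely divisible law, up to a translation and a constant. The second condition is vacuous when the domain has no interior.

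Distant minority points therefore act as a penalty. They can bias the slope and destroy its normality, but every limit $L$ satisfies
\begin{equation}\label{eq:sandwich}
\frac{\beta_*^TV\beta_*}{\beta_*^TH\beta_*}\ \le\ \tr(H\Cov L)\ \le\ \tr(H\Sigma),
\end{equation}
and both bounds are attained. The upper bound rules out the conjectured extra variance. The lower bound says how much of the variance no arrangement can remove.

For example, let $F_0=\Nor(0,I_2)$, and take the two minority points $(z,\pm\sqrt N)$ with $z>0$. For the second coordinate, \eqref{eq:gz} would predict a normal limit with variance $e^{z^2}$. The true limit has distribution function
\begin{equation}\label{eq:sinh}
t\mapsto\Phi\big(e^{-z^2/2}\,t+2\sinh t\big),
\end{equation}
where $\Phi$ is the standard normal cdf. Its variance is below $1/4$ for every $z$.

The closest earlier results are those of \citet{owen} and \citet{gz}. \citet{gl} prove almost sure convergence of the empirical slope for a wider family of losses, again with fixed minority points. \citet{wang} studies rare events under i.i.d.\ sampling from a logistic model. In robust statistics, \citet{croux} showed that added outliers can drive the logistic slope to zero but not to infinity. Theorem~\ref{thm:first}(a) below gives the exact extent of this shrinkage under infinite imbalance, with the minority mean held fixed. That high leverage can prevent asymptotic normality goes back to \citet{huber} for least squares.

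The map $T_g$ is a proximal map in the sense of \citet{moreau}. Limits of this form are familiar for estimators with an explicit constraint or penalty \citep{geyer,kf,qt}, and we borrow the use of epi-convergence from that literature. Here the estimator is unpenalized. Our contribution is to find which penalties the data can create, and at what distances.

Section 2 fixes notation and assumptions. Section 3 states and proves the results. Section 4 gives the examples that make the thresholds sharp and works out the normal case. Section 5 discusses the scope of the results, and the Appendix proves an approximation lemma.

\section{Notation and Assumptions}

\begin{itemize}
\item Vectors are columns, $|\cdot|$ is the Euclidean norm, and $\|h\|_H^2=h^THh$. The dimension $d$, the law $F_0$ and the point $\bar x$ do not depend on $N$.

\item The majority points $X_1,X_2,\dots$ are i.i.d.\ from $F_0$, and $Z_i=X_i-\bar x$. As in \citet{gz}, $F_0$ has a density, $M$ is finite everywhere, and $F_0$ \emph{surrounds} $\bar x$. The last condition means that for some $\eta,\delta>0$ we have $P(\omega\cdot Z>\eta)>\delta$ for all unit vectors $\omega$. Hence $M$ is smooth, has positive definite Hessian and tends to infinity at infinity. The matrices $H$ and $V$ are positive definite. We write $M_*=M(\beta_*)$.

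\item We assume $\bar x\ne\E X$, which is equivalent to $\beta_*\ne0$. Put $B=|\beta_*|$ and $\ee_1=\beta_*/B$. Coordinates $h_1,\dots,h_d$ refer to an orthonormal basis $\ee_1,\dots,\ee_d$.

\item An \emph{array} specifies, for each $N$, nonrandom minority points $\bar x+v_1,\dots,\bar x+v_n$ with $\sum_jv_j=0$. The $v_j$ and $n\geq1$ may depend on $N$, and we always assume $n=o(\sqrt N)$. The \emph{radius} of the array is $\max_j|v_j|$.
\end{itemize}

The log-likelihood, centered at $\bar x$, is
\begin{equation}\label{eq:lik}
\mathcal L_N(\alpha,\beta)=n\alpha-\sum_{j=1}^n\log(1+e^{\alpha+\beta\cdot v_j})-\sum_{i=1}^N\log(1+e^{\alpha+\beta\cdot Z_i}).
\end{equation}
Let $(\alpha_N,\beta_N)$ be its maximizer, taken to be $0$ if there is no unique one, and put
\[
h_N=\sqrt N(\beta_N-\beta_*).
\]
Let $(\alpha_N^\circ,\beta_N^\circ)$ be the nonrandom maximizer of $\E\mathcal L_N$, which is the quantity studied by Owen. A \emph{limit law} of $h_N$ is a limit in distribution along a subsequence.

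A convex function is \emph{closed} if it is lower semicontinuous. It is \emph{proper} if it is never $-\infty$ and its domain $\dom g=\{g<\infty\}$ is nonempty.

\begin{definition}\label{def:G}
The class $\G$ consists of the closed proper convex functions $g$ on $\R^d$ with the following two properties.
\begin{itemize}
\item[(G1)] For some $c\ge0$, we have $g(h+\tau\beta_*)=g(h)+c\tau$ for all $h\in\R^d$ and $\tau\in\R$.
\item[(G2)] If the interior $D$ of $\dom g$ is nonempty, there are $h^0\in D$ and an infinitely divisible random vector $Y$, possibly constant, such that
\[
g(h)=g(h^0)+\log\E e^{(h-h^0)\cdot Y}\qquad\text{for all }h\in D.
\]
\end{itemize}
\end{definition}

Functions $f_k$ \emph{epi-converge} to $f$ if, for each $x$, every sequence $x_k\to x$ has $\liminf f_k(x_k)\ge f(x)$, and some sequence $x_k\to x$ has $f_k(x_k)\to f(x)$. Locally uniform convergence to a continuous function implies epi-convergence. We use the following facts about closed proper convex functions $f_k$ \citep[Chapter 7, in particular 7.4, 7.6, 7.17, 7.33 and 7.58]{rw}.
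\begin{itemize}
\item[(E1)] Some subsequence epi-converges to a closed convex function, which may be improper. An increasing sequence epi-converges to its supremum. Epi-convergence of closed proper functions is metrizable.
\item[(E2)] Let $f$ be closed, proper and convex, and let $\dom f$ have nonempty interior. Then $f_k$ epi-converges to $f$ if and only if $f_k\to f$ pointwise on a dense set. In that case the convergence is uniform on compact subsets of the interior of $\dom f$.
\item[(E3)] If $f_k$ epi-converges to a proper $f$, and $q$ is a strictly convex quadratic, then the minimizer of $q+f_k$ converges to that of $q+f$.
\end{itemize}

\section{Main Results}

The assumptions of Section 2 are in force throughout.

\begin{theorem}\label{thm:main}
(a) For every array, every limit law of $h_N$ is the law of $T_g(W)$ for some $g\in\G$.

(b) Let $g\in\G$ and $1\le\bar n_N\to\infty$. Then some array with $n\le\bar n_N$ has $h_N\dto T_g(W)$. Moreover, the law of $T_g(W)$ is a weak limit of limit laws of arrays with fixed $n$.
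\end{theorem}

\begin{corollary}\label{cor:var}
Let $L$ follow a limit law of $h_N$. Then $\beta_*^THL\sim\Nor(-c,\beta_*^TV\beta_*)$ for some $c\ge0$, and \eqref{eq:sandwich} holds. Its lower bound is attained by some array. Its upper bound is attained exactly when the law of $L$ is a translate of $\Nor(0,\Sigma)$. In particular, if $\Cov L-\Sigma$ is positive semidefinite, then it is zero.
\end{corollary}

\begin{proof}
Write $L=T_g(W)$. The vector $W-HL$ is a subgradient of $g$ at $L$, so (G1) gives $\beta_*\cdot(W-HL)=c$. This proves the first claim. The lower bound follows from
\[
\big(\beta_*^TH(L-\E L)\big)^2\le\|\beta_*\|_H^2\,\|L-\E L\|_H^2.
\]
Equality holds when $g$ is $0$ on the line $\R\beta_*$ and $\infty$ elsewhere, and this $g$ lies in $\G$.

Let $(W',L')$ be an independent copy of $(W,L)$. Subgradients are monotone, so the vector $\Gamma=(W-HL)-(W'-HL')$ satisfies $\Gamma\cdot(L-L')\ge0$. Hence
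\begin{equation}\label{eq:firm}
\|W-W'\|_{H^{-1}}^2\ge\|L-L'\|_H^2+\|\Gamma\|_{H^{-1}}^2.
\end{equation}
Taking expectations gives $\tr(H\Sigma)=\tr(H^{-1}V)\ge\tr(H\Cov L)$. Equality forces $W-HL$ to be constant, so that $L$ is a translate of $H^{-1}W$. The last claim follows because $H$ is positive definite.
\end{proof}

Thus one contrast, $\beta_*^THL$, is normal with the Goldman--Zhang variance whatever the arrangement. For $d=1$, the limit laws are precisely $\Nor(-a\beta_*,\Sigma)$ with $a\ge0$. In higher dimensions several things can go wrong, and the next theorem gives the distance at which each begins.

\begin{theorem}\label{thm:thresholds}
Fix $d\ge2$, $n\ge3$ and a positive sequence $\rho_N$. Consider all arrays of $n$ points whose radius is at most $\rho_N$ for every $N$.
\begin{itemize}
\item[(i)] They all satisfy \eqref{eq:gz} if and only if $\rho_Ne^{B\rho_N}=o(\sqrt N)$.
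\item[(ii)] They all have $\beta_N\to\beta_*$ in probability if and only if $\limsup B\rho_N/\log N\le1$.
\item[(iii)] All their limit laws have covariance $\Sigma$ if and only if $\rho_N=o(N^{1/4}\sqrt{\log N})$.
\item[(iv)] All their limit laws are normal, possibly degenerate, if and only if $\rho_N=o(\sqrt N)$.
\end{itemize}
\end{theorem}

The condition in (i) is equivalent to $B\rho_N-\frac12\log N+\log\log N\to-\infty$. Beyond this radius $h_N$ need not be tight, and (iii) and (iv) concern those limit laws that exist. Our last theorem requires no tightness. It shows that a different centering does not rescue the conjecture either. For $b\in\R^d$ put $m_b=\nabla M(b)/M(b)$ and
\[
H_b=\E\big[e^{b\cdot Z}(Z-m_b)(Z-m_b)^T\big],\qquad V_b=\E\big[e^{2b\cdot Z}(Z-m_b)(Z-m_b)^T\big].
\]
At $b=\beta_*$ these are $H$ and $V$.

\begin{theorem}\label{thm:first}
(a) For every array, almost surely, $\beta_N$ is bounded and its limit points lie in
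\[
K=\{b\in\R^d:\ b\cdot\nabla M(b)\le0\}.
\]
Every $b\in K$ is the limit in probability of $\beta_N$ for some array with $n=2$.

(b) For every array, $\beta_N^\circ$ is bounded. Along any subsequence on which $\beta_N^\circ\to b$,
\[
\sqrt N\,\|\beta_N-\beta_N^\circ\|_{H_b}\le\|W_N\|_{H_b^{-1}}+o_P(1)\qquad\text{for some }W_N\dto\Nor(0,V_b).
\]

(c) If $b_N\to\beta_*$ is nonrandom and $\sqrt N(\beta_N-b_N)\dto L$, then $\tr(H\Cov L)\le\tr(H\Sigma)$.
\end{theorem}

We now turn to the proofs. The idea is to expand only the majority part of the likelihood, and to keep the minority part as a convex function. Put
\[
\varepsilon=\frac{n}{NM_*},\qquad \alpha=\gamma+\log\varepsilon,\qquad\theta=(\gamma,\beta),\qquad\ell(t)=\varepsilon^{-1}\log(1+\varepsilon e^t).
\]
Then $\ell'(t)=e^t/(1+\varepsilon e^t)$ and $\ell''(t)=e^t/(1+\varepsilon e^t)^2$, so that
\begin{equation}\label{eq:ell}
|\ell'''|\le\ell''\le\ell',\qquad 0\le e^t-\ell^{(k)}(t)\le2\varepsilon e^{2t}\quad(k=0,1,2).
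\end{equation}
Up to a constant, $-\mathcal L_N/\varepsilon=NA_N+P_N$, where
\[
A_N(\theta)=\frac1N\sum_{i=1}^N\ell(\gamma+\beta\cdot Z_i)-M_*\gamma,\qquad P_N(\theta)=\sum_{j=1}^n\ell(\gamma+\beta\cdot v_j).
\]
Let $\theta_N=(\gamma_N,\beta_N)$ minimize $NA_N+P_N$, and let $\theta_N^\circ$ minimize $N\E A_N+P_N$. The function $A(\theta)=e^\gamma M(\beta)-M_*\gamma$ has its minimum at $\theta_*=(0,\beta_*)$, where its Hessian is the block diagonal matrix $J=\operatorname{diag}(M_*,H)$. All lemmas below also hold along subsequences.

\begin{lemma}\label{lem:majority}
Almost surely, $A_N\to A$ uniformly on compact sets, together with its first two derivatives. The same holds for $\E A_N$. There are constants $R>B$ and $\lambda>0$ such that, almost surely for large $N$, the minimizers $\theta_N$ and $\theta_N^\circ$ exist, are unique and lie in the ball $|\theta|<R$, and $\nabla^2A_N\succeq\lambda I$ on this ball. Finally,
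\[
\xi_N:=-\sqrt N\,\nabla A_N(\theta_*)\dto(W_0,W),
\]
a centered normal vector with $W\sim\Nor(0,V)$.
\end{lemma}

\begin{proof}
Since $M$ is finite, $\E e^{r|Z|}<\infty$ for all $r$. The convergence statements follow from \eqref{eq:ell} and the uniform law of large numbers.

The bound $A(\theta)\ge M_*(e^\gamma-\gamma)$ and the growth of $M$ show that $A$ has bounded sublevel sets. Choose $R>B$ with $A\ge3$ on the sphere $|\theta|=R$. We have $P_N\ge0$, $P_N(0)\le n$ and $A_N(0)\le1$. So for large $N$ the convex function $A_N+P_N/N$ exceeds $2$ on the sphere and is below $2$ at the origin. Its minimum is therefore attained inside the ball. Since $\nabla^2A$ is positive definite, we obtain $\lambda$ and uniqueness. The same argument applies to $\E A_N$.

Replacing $\ell'$ by the exponential changes $\xi_N$ by $O_P(\varepsilon\sqrt N)=o_P(1)$. The central limit theorem then applies to the centered vectors $(e^{\beta_*\cdot Z_i}-M_*,\ e^{\beta_*\cdot Z_i}Z_i)$.
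\end{proof}

The minority part is controlled by one inequality. At a point $\theta$ with $|\gamma|\le R$, write
\[
t_j=\beta\cdot v_j,\qquad \pi_j=\ell'(\gamma+t_j).
\]
Then $\partial_\gamma P_N=\sum_j\pi_j$ and $\beta\cdot\nabla_\beta P_N=\sum_j\pi_jt_j$. For any $\Lambda\ge0$ we have $(\Lambda-t_j)\pi_j\le e^{R+\Lambda}$, because $0<\pi_j\le e^{R+t_j}$. Summing over $j$ gives
\begin{equation}\label{eq:key}
0\le\Lambda\,\partial_\gamma P_N(\theta)\le\beta\cdot\nabla_\beta P_N(\theta)+ne^{R+\Lambda}.
\end{equation}

\begin{lemma}\label{lem:first}
Almost surely, $\partial_\gamma P_N(\theta_N)=o(N)$, and each limit point $(\gamma,b)$ of $\theta_N$ satisfies:
\begin{itemize}
\item[(a)] $e^\gamma M(b)=M_*$ and $b\in K$;
\item[(b)] $M(b)\le M(b')$ for every $b'$ with $\sum_je^{b'\cdot v_j}=o(N)$;
\item[(c)] $u\cdot b\le1$, if $n$ is fixed and $v_1=u\log N$ for a fixed vector $u$.
\end{itemize}
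The same holds for $\theta_N^\circ$.
\end{lemma}

\begin{proof}
The score equation gives $\nabla P_N(\theta_N)=-N\nabla A_N(\theta_N)=O(N)$. Divide \eqref{eq:key} by $\Lambda N$, let $N\to\infty$, and then let $\Lambda\to\infty$. This gives $\partial_\gamma P_N(\theta_N)=o(N)$, and so $\partial_\gamma A(\gamma,b)=0$. Taking $\Lambda=0$ in \eqref{eq:key} gives $b\cdot\nabla_\beta A(\gamma,b)\le0$. This proves (a).

For (b), pass to the limit in $A_N(\theta_N)\le A_N(\gamma,b')+P_N(\gamma,b')/N$. For (c), suppose $u\cdot b>1$. Then $\varepsilon e^{\gamma_N+t_1}\to\infty$ along a subsequence, so $\pi_1\sim1/\varepsilon=NM_*/n$. This contradicts $\sum_j\pi_j=o(N)$. The proof for $\theta_N^\circ$ is identical.
\end{proof}

Next we pass to the scale $N^{-1/2}$. For $y=(s,h)\in\R\times\R^d$ let
\[
G_N(y)=P_N(\theta_*+y/\sqrt N).
\]
For a closed proper convex $G$, let $S_G(\xi)$ be the minimizer of $\frac12y^TJy-\xi\cdot y+G(y)$, and write $S_N=S_{G_N}$. Thus $S_N$ is the inverse of $y\mapsto Jy+\nabla G_N(y)$. As in \eqref{eq:firm}, the maps $S_G$ share one Lipschitz constant.

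We say that an array \emph{generates} a closed proper convex function $g$ if, after subtracting constants, $G_N$ epi-converges to $G(s,h)=g(h)$. In that case $S_G(w_0,w)=(w_0/M_*,T_g(w))$.

\begin{lemma}\label{lem:reduce}
The sequence $h_N$ is tight if and only if $S_N(0)$ is bounded. If the array generates $g$, then $h_N\dto T_g(W)$.
\end{lemma}

\begin{proof}
Let $y_N=(s_N,h_N)=\sqrt N(\theta_N-\theta_*)$. Let $J_N$ be the average of $\nabla^2A_N$ over the segment from $\theta_*$ to $\theta_N$. The score equation is
\begin{equation}\label{eq:score}
J_Ny_N+\nabla G_N(y_N)=\xi_N.
\end{equation}
If $y_N$ is tight, then $J_N\to J$ in probability, and so
\begin{equation}\label{eq:prox}
y_N=S_N\big(\xi_N+(J-J_N)y_N\big)=S_N(\xi_N)+o_P(1).
\end{equation}

Suppose that $h_N$ is tight. By Lemma~\ref{lem:first}(a), $\gamma_N\to0$ in probability, so again $J_N\to J$. As $J$ is block diagonal, \eqref{eq:score} shows that both $\partial_sG_N(y_N)+M_*s_N$ and $\nabla_hG_N(y_N)$ are $O_P(1)+o_P(1)|s_N|$. By \eqref{eq:key} with $\Lambda=1$,
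\[
0\le\partial_sG_N(y_N)\le R\,|\nabla_hG_N(y_N)|+o(1).
\]
Hence $M_*|s_N|\le O_P(1)+o_P(1)|s_N|$, and $y_N$ is tight. By \eqref{eq:prox} and the Lipschitz property, $S_N(0)$ is bounded.

Conversely, suppose that $y^N=S_N(0)$ is bounded. Then $\nabla G_N(y^N)=-Jy^N$ is bounded. So the function $y\mapsto NA_N(\theta_*+y/\sqrt N)+G_N(y)$ has gradient $O_P(1)$ at $y^N$. By Lemma~\ref{lem:majority}, it is $\lambda$-strongly convex between $y^N$ and its minimizer $y_N$. Thus $y_N$ is tight.

Finally, if the array generates $g$, then $S_N\to S_G$ pointwise by (E3). The convergence is locally uniform by the Lipschitz property. So $y_N$ is tight, and \eqref{eq:prox} gives $y_N\dto S_G(W_0,W)$.
\end{proof}

The next lemma shows that a bounded gradient keeps every minority point in the exponential part of the logistic curve.

\begin{lemma}\label{lem:weights}
Let $y^N$ be a bounded nonrandom sequence with $\nabla G_N(y^N)$ bounded. Then at $\theta=\theta_*+y^N/\sqrt N$,
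\[
\sum_j\pi_j=o(\sqrt N),\qquad\sum_j|t_j|e^{t_j}=O(\sqrt N),\qquad\max_je^{t_j}=O\Big(\frac{\sqrt N}{\log N}\Big).
\]
In particular, $\varepsilon\max_je^{t_j}\to0$.
\end{lemma}

\begin{proof}
By hypothesis, $\sum_j\pi_jt_j=O(\sqrt N)$. The first claim follows from \eqref{eq:key}, since $n=o(\sqrt N)$ and $\Lambda$ is arbitrary.

The indices with $t_j\le1$ contribute $O(n)$ both to $\sum_j\pi_j|t_j|$ and to $\sum_j|t_j|e^{t_j}$. Therefore $\sum_{t_j>1}\pi_jt_j=O(\sqrt N)$. For the indices with $t_j>1$ it follows that $\varepsilon\pi_j=O(n/\sqrt N)\to0$ uniformly. Since $e^{\gamma+t_j}=\pi_j/(1-\varepsilon\pi_j)$, this proves the second claim. The third follows from the second by treating $t_j\le\frac14\log N$ and $t_j>\frac14\log N$ separately.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Work along a subsequence on which $h_N$ converges in distribution. By Lemma~\ref{lem:reduce}, $y^N=S_N(0)$ is bounded. Using (E1), pass to a further subsequence on which
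\[
y^N\to y^0,\qquad \nabla G_N(y^N)=-Jy^N\to r,
\]
and $G_N-G_N(y^N)$ epi-converges to some $G$. The tangent planes at $y^N$ give $G(y)\ge r\cdot(y-y^0)$ for all $y$. Also $G(y^0)\le0$. So $G$ is proper and $G(y^0)=0$. By Lemma~\ref{lem:reduce}, it suffices to show that $G(s,h)=g(h)$ with $g\in\G$.

\emph{Step 1: condition (G1).} Apply Lemma~\ref{lem:weights} at $(\gamma,\beta)=\theta_*+y^N/\sqrt N$. It gives $r\cdot(1,0)=0$. Since $\ell''\le\ell'$, it also gives, for each $\tau\in\R$,
\[
|G_N(y^N+\tau(1,0))-G_N(y^N)|\le|\tau|e^{|\tau|/\sqrt N}N^{-1/2}\sum_j\pi_j\to0.
\]
Next consider
\[
\psi_N(\tau)=G_N(y^N+\tau(0,\beta))=\sum_j\ell\big(\gamma+(1+\tau/\sqrt N)t_j\big).
\]
We have $\psi_N'(0)\to c:=r\cdot(0,\beta_*)$, and $c\ge0$ by \eqref{eq:key} with $\Lambda=0$. For large $N$ all $t_j$ are at most $\log N$. Separating negative from positive $t_j$, we get, uniformly for bounded $\tau$,
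\[
0\le\psi_N''(\tau)\le\frac{e^R}N\sum_jt_j^2e^{(1+\tau/\sqrt N)t_j}=O\Big(\frac nN+\frac{\log N}{\sqrt N}\Big).
\]
So $\psi_N(\tau)-\psi_N(0)\to c\tau$.

By epi-convergence, the closed convex function $f(y)=G(y)-r\cdot(y-y^0)$ is at most $0$ on the line $y^0+\R\omega$, for $\omega=(1,0)$ and for $\omega=(0,\beta_*)$. For any $y$ and $\tau$,
\[
f(y+\tau\omega)\le\liminf_{\delta\downarrow0}f\big((1-\delta)y+\delta(y^0+\tau\omega/\delta)\big)\le f(y).
\]
So $f$ is invariant under translation in both directions. Hence $G(s,h)=g(h)$, and $g$ satisfies (G1).

\emph{Step 2: condition (G2).} Suppose that $D$ is nonempty, and fix $h^0\in D$. Let $h\in D$. By (E2), the convex functions $G_N-G_N(y^N)$ converge uniformly near $(0,h)$, so $\nabla G_N(0,h)$ is bounded. Lemma~\ref{lem:weights} therefore applies at both $(0,h^0)$ and $(0,h)$. Each $t_j$ is affine in $h$. Hence $\ell''(t_j)=(1+o(1))e^{t_j}$, uniformly in $j$ and along the segment joining the two points.

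Put $k=h-h^0$, $u_j=v_j/\sqrt N$, $\mu_j=\exp(\beta_*\cdot v_j+h^0\cdot u_j)$ and $\varphi(t)=e^t-1-t$. Taylor's formula with integral remainder gives
\begin{equation}\label{eq:levy}
G_N(0,h)-G_N(0,h^0)-k\cdot\nabla_hG_N(0,h^0)=(1+o(1))\sum_j\mu_j\,\varphi(k\cdot u_j).
\end{equation}
Pass to a subsequence on which $\nabla_hG_N(0,h^0)\to p$. Let $Q_j$ be independent Poisson variables with means $\mu_j$, and set
\[
Y_N=p+\sum_j(Q_j-\mu_j)u_j.
\]
This vector is infinitely divisible. By \eqref{eq:levy},
\[
\log\E e^{k\cdot Y_N}=k\cdot p+\sum_j\mu_j\varphi(k\cdot u_j)\to g(h^0+k)-g(h^0)\qquad\text{for all }k\in D-h^0.
\]
The set $D-h^0$ is an open neighborhood of $0$, so $Y_N$ is tight. Let $Y$ be a subsequential limit. Weak limits of infinitely divisible laws are infinitely divisible \citep[Lemma 7.8]{sato}. For each $k\in D-h^0$, some $(1+\delta)k$ with $\delta>0$ also lies in $D-h^0$, so $e^{k\cdot Y_N}$ is uniformly integrable. Thus $\log\E e^{k\cdot Y}=g(h^0+k)-g(h^0)$, which is (G2).
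\end{proof}

For the converse, let $\mathcal E$ be the set of functions
\begin{equation}\label{eq:E}
g(h)=C+p\cdot h+\sum_{k=1}^m\mu_ke^{u_k\cdot h},\qquad p\cdot\beta_*>0,\quad\mu_k>0,\quad u_k\cdot\beta_*=0,\quad m\ge0.
\end{equation}
We say that a minority point \emph{contributes} $f(h)$ if its term in $G_N(s,h)$, minus a constant depending on $N$, converges to $f(h)$ locally uniformly in $(s,h)$.

\begin{lemma}\label{lem:build}
(a) If $v/\sqrt N\to u$ and $e^{\beta_*\cdot v}\to\mu\in[0,\infty)$, then $v$ contributes $\mu e^{u\cdot h}$.

(b) If $p\cdot\beta_*>0$ and $a=a_N$ solves $ae^{a\,p\cdot\beta_*}=\sqrt N$, then $v=ap$ contributes $p\cdot h$.

(c) The function \eqref{eq:E} is generated by an array with $n=m+2$.
\end{lemma}

\begin{proof}
The term in question is $\ell(\beta_*\cdot v+(s+h\cdot v)/\sqrt N)$, so (a) follows from \eqref{eq:ell}.

In (b), $a$ is of order $\log N$ and $\varepsilon e^{\beta_*\cdot v}\to0$. The gradient of the term is therefore $(1+o(1))a^{-1}(1,ap)$. This tends to $(0,p)$ locally uniformly.

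For (c), take the point $ap$ from (b) and the $m$ points $\sqrt Nu_k+B^{-2}(\log\mu_k)\beta_*$. Add one last point $v$ that makes the sum zero. Then $v/\sqrt N$ converges, and $\beta_*\cdot v=-a\,p\cdot\beta_*-\sum_k\log\mu_k\to-\infty$. By (a), this last point contributes $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Lemma~\ref{lem:approx} in the Appendix, $g$ is an epi-limit of functions $g_k\in\mathcal E$. By (E3), $T_{g_k}(W)\to T_g(W)$ almost surely. By Lemmas~\ref{lem:reduce} and~\ref{lem:build}, an array of fixed size $n_k$ has $h_N\dto T_{g_k}(W)$. This proves the second claim.

Choose $N_1<N_2<\cdots$ so that two conditions hold for all $N\ge N_k$. First, $n_k\le\min(\bar n_N,N^{1/4})$. Second, under the $k$th array, the law of $h_N$ is within $1/k$ of its limit in the Prokhorov metric. Use the $k$th array for $N_k\le N<N_{k+1}$, and the single point $\bar x$ for $N<N_1$. The resulting array has $h_N\dto T_g(W)$.
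\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thresholds}]
We prove sufficiency here. Necessity is proved by the four arrays in Section~\ref{sec:examples}.

(i) The hypothesis implies $\rho_N=O(\log N)$. So on bounded sets
\[
|\nabla G_N|=O\big((1+\rho_N)e^{B\rho_N}/\sqrt N\big)\to0.
\]
The array generates $g=0$, and Lemma~\ref{lem:reduce} applies.

(ii) For $0<\tau<1$ we have $\sum_je^{\tau\beta_*\cdot v_j}=o(N)$. By Lemma~\ref{lem:first}(b), each limit point $b$ of $\beta_N$ has $M(b)\le M(\tau\beta_*)$. Letting $\tau\uparrow1$ gives $b=\beta_*$.

(iv) Take a subsequence on which $h_N$ converges in distribution. As in the proof of Theorem~\ref{thm:main}(a), we may assume that the array generates some $g$, so that $S_N\to S_G$. The Jacobian of $S_N$ is
\[
DS_N(\xi)=\big(J+\nabla^2G_N(S_N(\xi))\big)^{-1}\preceq J^{-1},\qquad
\nabla^2G_N=\frac1N\sum_j\ell''(\gamma+t_j)\binom1{v_j}\binom1{v_j}^{T}.
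\]
As $\xi$ ranges over a bounded set, each $\gamma+t_j$ varies by $O((1+\rho_N)/\sqrt N)=o(1)$. Since $|\ell'''|\le\ell''$, each $\ell''(\gamma+t_j)$ varies by a factor $1+o(1)$. Hence
\[
(1-o(1))DS_N(0)\preceq DS_N(\xi)\preceq(1+o(1))DS_N(0).
\]
It follows that $S_N(\xi)=S_N(0)+DS_N(0)\xi+o(1)$. So $S_G$ is affine, and $T_g(W)$ is normal.

(iii) Continue the argument for (iv). By Lemma~\ref{lem:weights},
\[
\nabla^2G_N(S_N(0))=O\Big(\frac{1+\rho_N^2}{\sqrt N\log N}\Big)\to0.
\]
So $DS_N(0)\to J^{-1}$, and $T_g(W)$ is a translate of $H^{-1}W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
(a) The first claim is contained in Lemmas~\ref{lem:majority} and~\ref{lem:first}. For the second, suppose first that $b\cdot\nabla M(b)<0$. Put $u=\nabla M(b)/(b\cdot\nabla M(b))$. Then $u\cdot b=1$, and $\nabla M(b)$ is a negative multiple of $u$. So $b$ is the unique minimizer of $M$ on the half-space $\{\beta: u\cdot\beta\le1\}$.

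Take $v_1=-v_2=u\log N$. By Lemma~\ref{lem:first}(b) and (c), each limit point $\tilde b$ of $\beta_N$ lies in this half-space and has $M(\tilde b)\le M(\tau b)$ for $0<\tau<1$. Letting $\tau\uparrow1$ gives $\tilde b=b$.

If $b\in K\setminus\{0\}$, strict convexity gives $\tau b\cdot\nabla M(\tau b)<0$ for $0<\tau<1$. This applies in particular to $\beta_*$, and $\tau\beta_*\to0$ as $\tau\downarrow 0$. So the points already treated are dense in $K$. A diagonal choice of arrays, as in the proof of Theorem~\ref{thm:main}(b), reaches all of $K$.

(b) Boundedness follows from Lemma~\ref{lem:majority}. By Lemma~\ref{lem:first}(a), $\theta_N^\circ\to(\gamma,b)$ for some $\gamma$. Let $y=(s,h)=\sqrt N(\theta_N-\theta_N^\circ)$. Subtracting the two score equations gives
\begin{equation}\label{eq:diff}
\tilde J_Ny+\Delta=\zeta_N.
\end{equation}
Here $\tilde J_N$ is the average of $\nabla^2A_N$ between $\theta_N^\circ$ and $\theta_N$, and
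\[
\Delta=\frac{\nabla P_N(\theta_N)-\nabla P_N(\theta_N^\circ)}{\sqrt N},\qquad\zeta_N=-\sqrt N\,(\nabla A_N-\E\nabla A_N)(\theta_N^\circ).
\]
The summands in $\zeta_N$ converge in $L^2$. So $\zeta_N$ is asymptotically centered normal, with the covariance of $e^{\gamma+b\cdot Z}(1,Z)$. By convexity, $\Delta\cdot y\ge0$. Since $\tilde J_N\succeq\lambda I$, both $y$ and $\Delta$ are $O_P(1)$, and $\tilde J_N\to\nabla^2A(\gamma,b)$ in probability.

We claim that the intercept coordinate $\Delta_0$ of $\Delta$ is $o_P(1)$. Let $\pi_j$ and $\pi_j^\circ$ be the weights at $\theta_N$ and $\theta_N^\circ$, and let $\delta_j=(s+h\cdot v_j)/\sqrt N$. By the mean value theorem and $\ell''\le\ell'$, we have $\pi_j-\pi_j^\circ=\kappa_j\delta_j$ with $0\le\kappa_j\le\pi_j+\pi_j^\circ$. Then $\Delta_0=N^{-1/2}\sum_j\kappa_j\delta_j$ and $\Delta\cdot y=\sum_j\kappa_j\delta_j^2$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:first} give
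\[
\Delta_0^2\le(\Delta\cdot y)\,\frac1N\sum_j(\pi_j+\pi_j^\circ)=o_P(1).
\]

Now take the inner product of \eqref{eq:diff} with $y'=(-m_b\cdot h,\,h)$. This vector differs from $y$ only in the intercept coordinate, so $\Delta\cdot y'\ge-o_P(1)$. Since $\E[e^{b\cdot Z}(Z-m_b)]=0$, we have $(y')^T\nabla^2A(\gamma,b)\,y=e^\gamma\|h\|_{H_b}^2$. Write $\zeta_N=(\zeta_{N,0},\zeta_N')$ and set $W_N=e^{-\gamma}(\zeta_N'-m_b\zeta_{N,0})$. Then $W_N\dto\Nor(0,V_b)$, and
\[
\|h\|_{H_b}^2\le h\cdot W_N+o_P(1)\le\|h\|_{H_b}\|W_N\|_{H_b^{-1}}+o_P(1).
\]
This implies (b).

(c) Pass to a subsequence on which $\beta_N^\circ$ converges. By (b), $\sqrt N(b_N-\beta_N^\circ)$ is bounded. So $\beta_N^\circ\to\beta_*$, and we may assume that $\sqrt N(b_N-\beta_N^\circ)$ converges to some $p$. By (b) again, $\|L+p\|_H$ is stochastically dominated by $\|W\|_{H^{-1}}$. Hence $\tr(H\Cov L)\le\E\|L+p\|_H^2\le\tr(H\Sigma)$.
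\end{proof}

\section{Examples}\label{sec:examples}

We first complete the proof of Theorem~\ref{thm:thresholds}. If one of its four conditions fails, then for some small $\kappa>0$ the corresponding array below has radius at most $\rho_N$ along a subsequence. We use it along that subsequence, and put all $v_j=0$ for other $N$. Any unlisted $v_j$ is zero and contributes a constant.

\paragraph{(i) A bias.} Take $v_{1,2}=\pm a\ee_1$, where $ae^{Ba}=\kappa\sqrt N$. By Lemma~\ref{lem:build}, with $p=\kappa\ee_1$, the array generates $g(h)=\kappa h_1$. The limit is $\Nor(-\kappa H^{-1}\ee_1,\Sigma)$, so \eqref{eq:gz} fails.

\paragraph{(ii) Inconsistency.} Take $v_{1,2}=\pm(1+\kappa)B^{-1}(\log N)\ee_1$. By Lemma~\ref{lem:first}(c), every limit point $b$ of $\beta_N$ has $b\cdot\ee_1\le B/(1+\kappa)$. So $b\neq\beta_*$.

\paragraph{(iii) A different covariance.} Let $ae^{Ba}=\sqrt N$, and take
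\[
v_{1,2}=a\ee_1\pm\kappa N^{1/4}\sqrt a\,\ee_2,\qquad v_3=-2a\ee_1.
\]
The radius is asymptotic to $\kappa N^{1/4}\sqrt{(\log N)/(2B)}$. The third point contributes $0$. The $\ee_2$ components of the first two points cancel in $\nabla G_N(0)$, which tends to $(0,2\ee_1)$. Each of these two points adds $(1+o(1))(a\sqrt N)^{-1}\binom1{v_j}\binom1{v_j}^T$ to $\nabla^2G_N$, locally uniformly. So the array generates $g(h)=2h_1+\kappa^2h_2^2$, and the limit is
\[
(H+2\kappa^2\ee_2\ee_2^T)^{-1}(W-2\ee_1).
\]
Its covariance has a smaller determinant than $\Sigma$.

\paragraph{(iv) A non-normal limit.} Take $v_{1,2}=\pm\kappa\sqrt N\ee_2$. By Lemma~\ref{lem:build}(a), the array generates $g(h)=2\cosh(\kappa h_2)$. The limit $L$ solves
\begin{equation}\label{eq:cosh}
HL+2\kappa\sinh(\kappa L_2)\ee_2=W.
\end{equation}
The map from $W$ to $L$ is a diffeomorphism, so $L_2$ is not constant. This map is also Lipschitz and fixes $0$, so \eqref{eq:cosh} gives $|\sinh(\kappa L_2)|\le C|W|$ for a constant $C$. The tails of $L_2$ are thus doubly exponentially small, and $L$ is not normal. This completes the proof of Theorem~\ref{thm:thresholds}. \hfill$\Box$

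\paragraph{The normal case.} Let $F_0=\Nor(0,I_d)$ and $\bar x=z\ee_1$ with $z>0$. Then $M(\beta)=\exp(|\beta|^2/2-\beta\cdot\bar x)$, which gives
\[
\beta_*=\bar x,\qquad H=e^{-z^2/2}I,\qquad V=I+\bar x\bar x^T,\qquad\Sigma=e^{z^2}V.
\]
The set $K$ is the ball that has the segment from $0$ to $\beta_*$ as a diameter. Two minority points with mean $\bar x$ can send the slope to any point of this ball.

By (G1), every limit has $L_1=e^{z^2/2}(W_1-c/z)$. So the exponentially large variance $e^{z^2}(1+z^2)$ found by Goldman and Zhang survives in every limit law. The remaining coordinates form an $e^{z^2/2}$-Lipschitz function of the standard normal vector $(W_2,\dots,W_d)$, which is independent of $W_1$. The Gaussian Poincar\'e inequality therefore strengthens Corollary~\ref{cor:var} to $\Cov L\preceq\Sigma$ in this case.

With $\kappa=1$, equation \eqref{eq:cosh} gives $e^{-z^2/2}L_2+2\sinh L_2=W_2$. This yields \eqref{eq:sinh}, and also $|L_2|<|W_2|/2$ almost surely.

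The first threshold is reached at modest distances. For $z=1$ and $N=10^6$, array (i) with $\kappa=1$ has $a\approx5.25$. The bias in its limit law is $1/\sqrt2$ standard deviations.

\paragraph{The role of (G2).} Two gradients of convex functions that carry an absolutely continuous law to the same law agree almost everywhere under the former \citep{mccann}. The map $T_g$ is continuous, and it is the gradient of the convex conjugate of $\frac12h^THh+g(h)$. Hence the law of $T_g(W)$ determines $g$ up to a constant. For $d=2$, the lasso penalty $g(h)=|h_2|$ satisfies (G1) but is not smooth, so it fails (G2). No array produces the corresponding law. For $d=3$, the same penalty restricted to the plane $h_3=0$ belongs to $\G$, so its law does occur.

\section{Discussion}

For fixed $n\ge 3$ and $d\ge2$, the boundedness assumption behind \eqref{eq:gz} can be relaxed to a radius just below $(\log N)/(2|\beta_*|)$, and no further. Beyond that radius the arrangement of the minority points enters the limit as a convex penalty, and Theorem~\ref{thm:main} lists all such penalties. The danger for inference about $\beta_*$ is thus an error of location. By Theorem~\ref{thm:first}(b), the $H_b$-ellipsoid calibrated by the sandwich covariance remains asymptotically conservative for the finite-$N$ slope $\beta_N^\circ$.

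Two limits of scope should be noted. First, we treat the minority points as nonrandom with a fixed mean, as Goldman and Zhang do. Averaging over random minority points would add a separate source of variability. Second, for general $F_0$, \eqref{eq:sandwich} bounds a weighted trace of the covariance and does not bound each coordinate separately. We have also identified the limit laws for fixed $n$ only up to taking the union over $n$ and its closure. An exact list for each value of $n$ remains open.

\section{Appendix}

Here we prove the approximation result used for Theorem~\ref{thm:main}(b).

\begin{lemma}\label{lem:approx}
Every $g\in\G$ is an epi-limit of functions in $\mathcal E$.
\end{lemma}

\begin{proof}
Let $U=\beta_*^\perp$, and let $f$ be the restriction of $g$ to $U$. Then $g(x+\tau\beta_*)=f(x)+c\tau$ for $x\in U$. Let $\mathcal E_0$ consist of the functions on $U$ that are an affine function plus a finite positive combination of exponentials $e^{u\cdot x}$ with $u\in U$.

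If $f_m\in\mathcal E_0$ epi-converges to $f$, then $f_m(x)+(c+1/m)\tau$ lies in $\mathcal E$ and epi-converges to $g$. Since epi-convergence is metrizable, it is enough to show that $f$ lies in the closure of $\mathcal E_0$. This is trivial for $d=1$, so let $d\ge2$.

\emph{Case 1: $\dom f$ has nonempty interior $D'$ in $U$.} Project $h^0$ and $Y$ from (G2) onto $U$, obtaining $x^0\in D'$ and an infinitely divisible $Y'$. By (G1) and (G2),
\[
f(x)=f(x^0)+\log\E e^{(x-x^0)\cdot Y'}\qquad(x\in D').
\]
The L\'evy--Khintchine formula holds for real arguments wherever the moment generating function is finite \citep[Theorem 25.17]{sato}. Here it is finite near $0$. So there are an affine function $a$, finitely many $q_i\in U$, and a L\'evy measure $\nu$ on $U$, such that
\[
f(x)=a(x)+\frac12\sum_i\big(q_i\cdot(x-x^0)\big)^2+\int\varphi\big(u\cdot(x-x^0)\big)\,\nu(du)\qquad(x\in D'),
\]
where $\varphi(t)=e^t-1-t\ge0$.

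Replace each term $t^2/2$ by $m^2\varphi(t/m)$. Restrict $\nu$ to $\{1/m\le|u|\le m\}$, where it is finite. Then replace this restriction by a finitely supported measure, changing the integral by at most $1/m$ for $|x|\le m$. This gives $f_m\in\mathcal E_0$ with $f_m\ge a$ on $U$. By monotone convergence, $f_m\to f$ pointwise on $D'$.

Write $\overline{D'}$ as an intersection of at most countably many half-spaces $\{\omega_i\cdot x\le r_i\}$ with $|\omega_i|=1$. Put
\[
\tilde f_m(x)=f_m(x)+\sum_{i\le m}e^{m(\omega_i\cdot x-r_i)},
\]
which again lies in $\mathcal E_0$. If a ball of radius $\delta$ about $x$ lies in $D'$, the added sum is at most $me^{-m\delta}\to0$. If $x\notin\overline{D'}$, then $\tilde f_m(x)\to\infty=f(x)$. So $\tilde f_m\to f$ off the boundary of $D'$, and (E2) gives epi-convergence.

\emph{Case 2: $\dom f$ has empty interior in $U$.} Choose affine coordinates $(x',t)$ on $U$ such that $\dom f\subset\{t=0\}$. Let $f_0(x')=f(x',0)$. This function is an increasing limit of maxima of finitely many affine functions. By (E1), we may therefore assume that $f_0$ is finite everywhere. Define
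\[
f_m(x',t)=\begin{cases}mt&\text{if }mt\ge f_0(x'),\\ \infty&\text{otherwise.}\end{cases}
\]
This is an affine function restricted to a closed convex set with nonempty interior. By Case 1, with $Y'$ constant, it lies in the closure of $\mathcal E_0$.

It remains to check that $f_m$ epi-converges to $f$. Let $(x_m',t_m)\to(x',t)$. Then $f_m(x_m',t_m)\ge f_0(x_m')\to f_0(x')$. If $t>0$, then $mt_m\to\infty$. If $t<0$, the constraint eventually fails. So $\liminf f_m(x_m',t_m)\ge f(x',t)$ in every case. Finally, $f_m(x',f_0(x')/m)=f_0(x')$, so the bound is attained when $t=0$.
\end{proof}

\end{document}
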